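# Duality and selection of convex solutions to stationary Hamilton-Jacobi equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Hamilton-Jacobi equation with a concave-convex Hamiltonian may have many convex solutions. The problem of selecting one in a way that commutes with conjugacy is studied, for finite Hamiltonians that are coercive in each variable. The equation regularized by $\varepsilon\log\det\nabla^2f$ is shown to have a unique normalized solution with surjective gradient, and the primal and dual regularized solutions are conjugate. Their cluster points as $\varepsilon\to0$ solve the original equations. When the saddle set $C\times D$ of the Hamiltonian has interior, the limit exists and is the solution whose negative gradient carries the uniform measure on $C$ to that on $D$. The limit is also identified for separable semialgebraic Hamiltonians, with saddle sets of any dimension, while an example shows that in general it need not exist. Under quadratic growth at the saddle point, the limit is the value function and the sharp rate of convergence is $\varepsilon\log^2(1/\varepsilon)$.

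## 1. Introduction

A convex control problem on an infinite time interval comes with a dual problem, and each of the two has a Hamilton-Jacobi equation. Goebel [14] showed that these equations have unique normalized convex solutions exactly when the two value functions are conjugate. The reason is that each value function is the smallest normalized solution, while conjugacy turns the smallest solution into the largest. When uniqueness fails, the rule "take the value function" is therefore incompatible with duality. We ask whether some other rule is compatible with it, and which solution that rule picks.

The answer comes from optimal transport. For finite concave-convex Hamiltonians that are coercive in each variable, we obtain the following:

- A Monge-Ampère regularization of the Hamilton-Jacobi equation is uniquely solvable. It commutes with conjugacy and with linear changes of coordinates (Theorem 2.1).
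- All cluster points of the regularized solutions solve the Hamilton-Jacobi equation. Under quadratic growth they converge to the value function at the rate $\varepsilon\log^2(1/\varepsilon)$, which cannot be improved (Theorems 3.1 and 3.2, Example 3.3).
- If the saddle set $C\times D$ has interior, the regularization selects the solution that extends the Brenier potential from $C$ to $-D$. The same holds when the primal and dual equilibria are replaced by matching zero-cost rotations (Theorem 4.1).
- For separable Hamiltonians and arbitrary saddle sets, the selection is governed by limits of Gibbs measures. The limit exists for semialgebraic data, but not always (Theorem 4.2, Example 4.3).

For nonseparable Hamiltonians outside the cases covered by Theorems 3.1(c) and 4.1, we prove only subsequential convergence. The paper ends with control examples and an extension of Prékopa's theorem to saddle functions.

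The equation under study is
$$H(x,-\partial f(x))=0\quad\text{for all }x\in\mathbb R^n. \tag{1.1}$$
A *convex solution* is a proper, lsc, and convex $f$ such that $H(x,-p)=0$ whenever $p\in\partial f(x)$. It is *normalized* if $f\ge0=f(0)$. The following is in force throughout.

**Assumption 1.1** (Hamiltonian assumptions). The function $H:\mathbb R^{2n}\to\mathbb R$ is concave in $x$ and convex in $y$. For each $x$, $H(x,y)\to+\infty$ as $|y|\to\infty$, and for each $y$, $H(x,y)\to-\infty$ as $|x|\to\infty$. Moreover, $H(x,0)\le0\le H(0,y)$ for all $x,y$.

The last condition is only a normalization: the others guarantee a saddle point [19, Theorem 37.6], which can be moved to the origin. Such an $H$ is locally Lipschitz [19, Theorem 35.1]. Enclosing a ball in a polytope shows that for each $r>0$ there are $a,b>0$ with
$$H(x,y)\ge a|y|-b\ \text{ if }|x|\le r,\qquad H(x,y)\le b-a|x|\ \text{ if }|y|\le r. \tag{1.2}$$
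The growth condition (1.4) of [14] holds with $\alpha=0$ and $\phi(z)=\sup_xH(x,z)-\inf_yH(z,y)$, so the results of that paper apply. Coercivity is an additional restriction. It requires that small velocities in all directions be available at every state.

Below, $\mathbb B$ is the closed unit ball, $|E|$ is the Lebesgue measure of $E$, and $\operatorname{avg}$ denotes a Lebesgue average. The letter $K$ stands for constants that may change from line to line.

### 1.1. Value functions and duality

The primal and dual Lagrangians are
$$L(x,v)=\sup_y\{v\cdot y-H(x,y)\},\qquad M(y,w)=\sup_x\{w\cdot x+H(x,y)\}.$$
In particular, $L(x,v)\ge-H(x,0)\ge0$ and $M(y,w)\ge H(0,y)\ge0$. For any locally absolutely continuous arcs,
$$\frac{d}{dt}\,x(t)\cdot y(t)\le L(x(t),\dot x(t))+M(y(t),\dot y(t))\quad\text{a.e.} \tag{1.3}$$
The value functions are
$$V(\xi)=\inf_{x(0)=\xi}\int_0^\infty L(x,\dot x)\,dt,\qquad W(\eta)=\inf_{y(0)=\eta}\int_0^\infty M(y,\dot y)\,dt,$$
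and their zero sets are denoted by $C_0$ and $D_0$.

The dual problem has the Hamiltonian $\overline H(y,x)=-H(x,y)$, which again satisfies Assumption 1.1. Every statement below thus has a dual version. We write
$$\tilde f(y)=f^*(-y),$$
where $f^*$ is the convex conjugate, and call $f$ and $\tilde f$ conjugate. A function $f$ is a convex solution for $H$ if and only if $\tilde f$ is one for $\overline H$.

We use three facts from [14].

**(G1)** $V$ and $W$ are normalized convex solutions for $H$ and $\overline H$. Optimal arcs exist where they are finite, and $V\le\tilde W$ (Corollaries 2.3 and 2.5, Lemma 2.6).

**(G2)** A convex solution satisfies
$$f(\xi)=\min\Big\{\int_0^\tau L(x,\dot x)\,dt+f(x(\tau))\ \Big|\ x(0)=\xi\Big\}$$
for all $\tau>0$ (Lemma 2.4; attainment is from [22, Theorem 5.2]).

**(G3)** If $C_0$ and $D_0$ are compact, then $V=\tilde W$ if and only if $\xi\cdot\eta\ge0$ for all $\xi\in C_0$, $\eta\in D_0$ (Corollary 3.5).

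Conjugacy for strictly concave, strictly convex Hamiltonians goes back to Rockafellar [20]. For $n=1$, the duality gap created by a large saddle set was computed by Goebel [13].

### 1.2. Selection and the Monge-Ampère equation

Solutions of stationary equations are usually selected by a vanishing discount, as in Davini et al. [11], or by vanishing viscosity, as in Anantharaman et al. [1]. For nonconvergence of the latter, see [25]. Conjugacy preserves neither regularization. We consider instead the problem of finding a convex $f\in C^2(\mathbb R^n)$ and $c\in\mathbb R$ with
$$\varepsilon\log\det\nabla^2f(x)=H(x,-\nabla f(x))+c,\qquad\nabla f(\mathbb R^n)=\mathbb R^n,\qquad f(0)=0. \tag{1.4}$$

Conjugacy inverts Hessians, so it reverses the sign of $\log\det$, just as it reverses the sign of $H$. The choice of $\log\det$ is also forced by linear invariance. Suppose that $\Phi$ is continuous on positive definite matrices and $\Phi(S^TXS)-\Phi(X)$ does not depend on $X$, for each invertible $S$. This difference is then a continuous homomorphism $GL_n\to\mathbb R$, and so $\Phi$ is an affine function of $\log\det$.

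Call $H$ *separable* if $H(x,y)=-g(x)+h(y)$, where $g,h\ge0$ are finite, convex, coercive, and vanish at $0$. In that case (1.4) says that $-\nabla f$ carries $\mu_\varepsilon$ to $\nu_\varepsilon$, where
$$\mu_\varepsilon=\frac{e^{-g/\varepsilon}dx}{\int e^{-g/\varepsilon}},\qquad\nu_\varepsilon=\frac{e^{-h/\varepsilon}dy}{\int e^{-h/\varepsilon}},\qquad e^{c/\varepsilon}=\frac{\int e^{-h/\varepsilon}}{\int e^{-g/\varepsilon}}. \tag{1.5}$$
Unique solvability then follows from Brenier [3], McCann [17], and Cordero-Erausquin and Figalli [10].

For general $H$, the equation is not a transport problem between given measures. Right-hand sides depending jointly on $x$ and $\nabla f$ were treated on bounded, smooth, uniformly convex domains by Urbas [24] and Schnürer [23]. On the whole space one needs control at infinity. Here it is supplied by the value functions $V$ and $W$.

We use the following standard results; see [12].

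**(T1)** If $\mu,\nu$ are probability measures and $\mu$ is absolutely continuous, the gradient of some convex function carries $\mu$ to $\nu$. This gradient is unique $\mu$-a.e. [3], [17].

**(T2)** Let $f$ be convex on $\mathbb R^n$, with $|\partial f(E)|=\int_E\rho$ for Borel sets $E$, where $\rho$ and $1/\rho$ are locally bounded. If all the sets $\partial f^*(p)$ are compact, then $f$ is strictly convex and $\nabla f$ is locally Hölder. If moreover $\rho$ is locally Hölder, then $f\in C^2$ (Caffarelli [4], [5], [6]).

**(T3)** The measure $E\mapsto|\partial f(E)|$ depends weakly continuously on $f$ under locally uniform convergence of convex functions.

## 2. Existence, uniqueness, and duality

**Theorem 2.1** (regularized equation). *Let $\varepsilon>0$.*

(a) *Problem (1.4) has exactly one solution $(f_\varepsilon,c_\varepsilon)$.*

(b) *If $u\in C^2(\mathbb R^n)$ is convex and*
$$\varepsilon\log\det\nabla^2u\ge H(x,-\nabla u)+c\quad\text{on }\mathbb R^n, \tag{2.1}$$
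*then $c\le c_\varepsilon$. If $c=c_\varepsilon$, then $u-f_\varepsilon$ is constant.*

(c) *The solution for $\overline H$ is $(\tilde f_\varepsilon-\tilde f_\varepsilon(0),-c_\varepsilon)$. For invertible $S$, the solution for $H(Sx,S^{-T}y)$ is $(f_\varepsilon\circ S,\ c_\varepsilon+2\varepsilon\log|\det S|)$.*

(d) *For each $r>0$, the gradients $\nabla f_\varepsilon$ and $\nabla\tilde f_\varepsilon$ are bounded on $r\mathbb B$, uniformly in $\varepsilon\in(0,1]$.*

Part (b) requires no growth condition on $u$. It identifies $c_\varepsilon$ as a critical constant, as in the theory of viscous ergodic equations; compare Ichihara [16]. The proof needs three lemmas.

**Lemma 2.2.**

(a) *Every convex solution of (1.1) is finite and has a finite conjugate.*

(b) *The set $C_0$ is compact, and $H(\cdot,0)=0$ on it. Every arc with $\int_0^\infty L\,dt<\infty$ is bounded, and its cluster points as $t\to\infty$ lie in $C_0$.*

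(c) *Suppose that every arc of finite cost has a cluster point in a set $Z$. Then two convex solutions that agree on $Z$ agree everywhere.*

*Proof.* By (1.2), $\partial f$ maps bounded sets to bounded sets. A maximal monotone mapping is not locally bounded at any boundary point of the closure of its domain [21, 12.38]. Hence $f$ is finite, and dually so is $\tilde f$. This gives (a).

If $\xi\in C_0$, then $0\in\partial V(\xi)$, so $H(\xi,0)=0$. Thus $C_0$ is compact, and so are all level sets of the convex function $V$. Along an arc of finite cost, $V(x(t))\le\int_t^\infty L\,ds\to0$. This gives (b).

For (c), let $f_1,f_2$ be the two solutions and fix $\xi$. Concatenating minimizers in (G2) produces an arc from $\xi$ with $f_1(\xi)=\int_0^\tau L\,dt+f_1(x(\tau))$ for all $\tau$. Its cost is finite, since $f_1$ is bounded below by (a). Applying (G2) to $f_2$ gives
$$(f_2-f_1)(\xi)\le(f_2-f_1)(x(\tau)).$$
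Let $x(\tau)$ approach a point of $Z$ to get $f_2\le f_1$. The reverse inequality follows by symmetry. $\square$

**Lemma 2.3** (barrier). *If a convex $u\in C^2(\mathbb R^n)$ satisfies (2.1), then for each $\theta\in(0,1)$ there is $K$ such that $u(\theta x)\le V(x)+K$ for all $x$.*

*Proof.* Put $\delta=1-\theta$ and take $a,b$ from (1.2) with $r=1$. Fix $x$, and for $w\in\mathbb B$ let $z=\theta x+\delta w$. By concavity,
$$H(z,y)\ge\theta H(x,y)+\delta a|y|-\delta b.$$
Since $\nabla^2u$ is positive definite, $\nabla u$ is injective. A change of variables and (2.1) give
$$\int_{\mathbb R^n}e^{-\delta a|p|/\varepsilon}dp\ \ge\ \delta^n\int_{\mathbb B}e^{-\delta a|\nabla u(z)|/\varepsilon}\det\nabla^2u(z)\,dw\ \ge\ \delta^ne^{(c-\delta b)/\varepsilon}\int_{\mathbb B}e^{\theta H(x,-\nabla u(z))/\varepsilon}dw.$$
Let $m(x)=\operatorname{avg}_{w\in\mathbb B}\nabla u(\theta x+\delta w)$. Jensen's inequality yields $\theta H(x,-m(x))\le\Lambda$, with $\Lambda$ independent of $x$.

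Now let $u_\theta(x)=\operatorname{avg}_{w\in\mathbb B}u(\theta x+\delta w)$. Then $u_\theta(x)\ge u(\theta x)$ and $\nabla u_\theta=\theta m$. By convexity of $H$ in $y$,
$$H(x,-\nabla u_\theta(x))\le\Lambda+\delta H(x,0).$$
Choose $R$ so that the right side is negative for $|x|\ge R$ and $C_0\subset\operatorname{int}R\mathbb B$. By Lemma 2.2(b), an optimal arc for $V(\xi)$ enters $R\mathbb B$. Until it does,
$$-\frac d{dt}u_\theta(x(t))\le L(x,\dot x)+H(x,-\nabla u_\theta(x))\le L(x,\dot x).$$
Hence $u_\theta(\xi)\le V(\xi)+\max_{R\mathbb B}u_\theta$. $\square$

**Lemma 2.4** (existence). *Problem (1.4) has a solution, and it satisfies the bounds in Theorem 2.1(d).*

*Proof.* We first solve the problem on a ball. Let $\mathcal F_R$ be the set of convex, $R$-Lipschitz functions on $R\mathbb B$ that vanish at $0$. It is convex, and compact in the uniform norm. For $\varphi\in\mathcal F_R$, consider the probability measure on $R\mathbb B$ with density proportional to $e^{H(x,-\nabla\varphi)/\varepsilon}$. By (T1), there is exactly one $T\varphi\in\mathcal F_R$ whose gradient carries this measure to the uniform measure on $R\mathbb B$.

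Uniform convergence in $\mathcal F_R$ implies bounded a.e. convergence of gradients. Together with the uniqueness in (T1), this shows that $T$ is continuous. Schauder's theorem gives a fixed point $f_R$. For a suitable constant $c_R$ and all Borel $\zeta\ge0$,
$$\int_{R\mathbb B}\zeta(\nabla f_R(x))\,e^{(H(x,-\nabla f_R(x))+c_R)/\varepsilon}dx=\int_{R\mathbb B}\zeta(p)\,dp. \tag{2.2}$$
Let $k_R(p)=\max_{x\in R\mathbb B}\{p\cdot x-f_R(x)\}$. By (2.2), preimages of null sets under $\nabla f_R$ are null, so $\nabla k_R(\nabla f_R(x))=x$ a.e. Substituting in (2.2) gives the dual identity
$$\int_{R\mathbb B}\zeta(\nabla k_R(p))\,e^{-(H(\nabla k_R(p),-p)+c_R)/\varepsilon}dp=\int_{R\mathbb B}\zeta(x)\,dx. \tag{2.3}$$

Next we derive bounds. Fix $r\le R$, take $a,b$ from (1.2), and use $\zeta(p)=e^{-a|p|/(2\varepsilon)}$ in both identities. Restricting the left sides to $r\mathbb B$ and applying Jensen's inequality gives
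$$c_R+\frac a2\operatorname{avg}_{r\mathbb B}|\nabla f_R|\le K_r,\qquad-c_R+\frac a2\operatorname{avg}_{r\mathbb B}|\nabla k_R|\le K_r,$$
where $K_r=b+\varepsilon\log\big(n!\,(2\varepsilon/(ar))^n\big)$. This quantity is independent of $R$ and bounded above for $\varepsilon\le1$. So $c_R$ and both averages are bounded.

For a convex $\varphi$ and $p\in\partial\varphi(x)$, monotonicity gives $|\nabla\varphi(z)|\ge|p|/2$ at a.e. $z$ with $(z-x)\cdot p\ge|z-x||p|/2$. Consequently, $\partial f_R$ and $\partial k_R$ are bounded on $(r/2)\mathbb B$, uniformly in $R$ and in $\varepsilon\le1$.

Along a sequence $R\to\infty$, we have $c_R\to c$ and $f_R\to f$ locally uniformly. For each $p$, points of $\partial k_R(p)$ accumulate at some $x$ with $p\in\partial f(x)$. Thus $\partial f$ is onto and $f^*$ is finite.

For continuous, compactly supported $\zeta$, the integrand on the left of (2.2) vanishes outside a fixed ball. By dominated convergence, (2.2) holds for $(f,c)$ with $\mathbb R^n$ in place of $R\mathbb B$. It then holds for all Borel $\zeta\ge0$. Take for $\zeta$ the characteristic function of $\partial f(E)$. As $f^*$ is differentiable a.e., we get
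$$|\partial f(E)|=\int_Ee^{(H(x,-\nabla f(x))+c)/\varepsilon}dx.$$
The density and its reciprocal are locally bounded, and the sets $\partial f^*(p)$ are compact. By (T2), $\nabla f$ is locally Hölder. Then so is the density, and $f\in C^2$. Hence $(f,c)$ solves (1.4). The bounds on $\partial f_R$ and $\partial k_R$ pass to $\nabla f$ and $\nabla f^*$. $\square$

We can now prove the theorem.

*Proof of Theorem 2.1.* Let $(f,c_0)$ be any solution of (1.4). Then $\nabla f$ is a $C^1$ diffeomorphism. If $y=-\nabla f(x)$, then $x=-\nabla\tilde f(y)$ and $\nabla^2\tilde f(y)=(\nabla^2f(x))^{-1}$. Therefore
$$\varepsilon\log\det\nabla^2\tilde f=\overline H(y,-\nabla\tilde f)-c_0. \tag{2.4}$$

Let $u$ satisfy (2.1), and let $\theta\in(0,1)$. The dual of Lemma 2.3 gives $\tilde f(\theta y)\le W(y)+K$. Conjugating, we obtain $f(x/\theta)\ge\tilde W(x)-K$. With Lemma 2.3 and (G1), this gives
$$u(\theta x)\le V(x)+K\le\tilde W(x)+K\le f(x/\theta)+K.$$
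Since $\theta$ is arbitrary, it follows that
$$u(\theta x)\le f(\sqrt\theta\,x)+K\le\sqrt\theta\,f(x)+K.$$
As $f$ is coercive, the function $u(\theta x)-f(x)$ attains its maximum at some point $x_\theta$.

Put $y_\theta=-\nabla u(\theta x_\theta)$. Then $-\nabla f(x_\theta)=\theta y_\theta$ and $\theta^2\nabla^2u(\theta x_\theta)\le\nabla^2f(x_\theta)$. Thus
$$2n\varepsilon\log\theta+H(\theta x_\theta,y_\theta)+c\le H(x_\theta,\theta y_\theta)+c_0.$$
Concavity in $x$ and convexity in $y$ give, for all $x,y$,
$$H(\theta x,y)-H(x,\theta y)\ge(1-\theta)\,[H(0,y)-H(x,0)].$$
Combining the two inequalities,
$$c-c_0+(1-\theta)\,[H(0,y_\theta)-H(x_\theta,0)]\le-2n\varepsilon\log\theta. \tag{2.5}$$
The bracket is nonnegative, so letting $\theta\to1$ gives $c\le c_0$.

Suppose $c=c_0$. Then (2.5) shows that $-H(x_\theta,0)$, and hence $x_\theta$, stays bounded as $\theta\to1$. Any cluster point of $x_\theta$ maximizes $w=u-f$. By concavity of $\log\det$ and the local Lipschitz continuity of $H$, on each ball
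$$\varepsilon\operatorname{tr}\big((\nabla^2f)^{-1}\nabla^2w\big)\ge H(x,-\nabla u)-H(x,-\nabla f)\ge-K|\nabla w|.$$
Hopf's strong maximum principle shows that $w$ is constant.

Together with Lemma 2.4, this proves (a), (b), and (d). Part (c) follows from (2.4), the chain rule, and uniqueness. $\square$

## 3. Convergence

From now on, convergence of functions is locally uniform.

**Theorem 3.1** (limits).

(a) *For each $r$ there is $K$ such that, for $|x|\le r$ and $\varepsilon\le1/2$,*
$$|H(x,-\nabla f_\varepsilon(x))|+|c_\varepsilon|\le K\varepsilon\log(1/\varepsilon).$$

(b) *Every sequence $\varepsilon\to0$ has a subsequence along which $f_\varepsilon\to f$ and $\tilde f_\varepsilon\to\tilde f$, where $f$ is a convex solution of (1.1).*

(c) *If $C_0=\{0\}$ or $D_0=\{0\}$, then $f_\varepsilon\to V$ and $\tilde f_\varepsilon\to W$.*

The proof of (a) combines monotonicity with a comparison of volumes. Colombo and Fathi [8] use this combination to bound transport maps.

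*Proof.* Let $|x|\le r$, $y=-\nabla f_\varepsilon(x)$, and $v\in\partial_yH(x,y)$. By Theorem 2.1(d), $|y|,|v|\le K$. For $w\in\mathbb B$, put
$$z=x-\varepsilon(v+\varepsilon w),\qquad y'=-\nabla f_\varepsilon(z).$$
Monotonicity gives $(y'-y)\cdot(v+\varepsilon w)\ge0$, so $(y'-y)\cdot v\ge-K\varepsilon$. Hence
$$H(z,y')\ge H(x,y')-K\varepsilon\ge H(x,y)+v\cdot(y'-y)-K\varepsilon\ge H(x,y)-K\varepsilon.$$
By (1.4), $\det\nabla^2f_\varepsilon(z)\ge e^{-K}\det\nabla^2f_\varepsilon(x)$ for all $z$ in a ball of radius $\varepsilon^2$. The image of this ball under $\nabla f_\varepsilon$ has measure at most $K$. Thus $\det\nabla^2f_\varepsilon(x)\le K\varepsilon^{-2n}$.

The dual statement, at the point $y$, bounds the reciprocal of this determinant in the same way. Therefore
$$|H(x,-\nabla f_\varepsilon(x))+c_\varepsilon|\le K\varepsilon\log(1/\varepsilon).$$
At $x=0$ the term with $H$ is nonnegative. At the minimizer of $f_\varepsilon$, which is bounded by Theorem 2.1(d), it is nonpositive. This bounds $c_\varepsilon$ and proves (a).

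Compactness in (b) follows from Theorem 2.1(d) and the continuity of conjugacy [21, 11.34]. The graphs of $\nabla f_\varepsilon$ converge to the graph of $\partial f$ [21, 12.35], so (a) implies (1.1).

In (c), $V=\tilde W$ by (G3). If $C_0=\{0\}$, Lemma 2.2 shows that every cluster point equals $V$. If $D_0=\{0\}$, the dual argument shows that $\tilde f-W$ is constant, and again $f=V$. $\square$

**Theorem 3.2** (rate). *Suppose that $H(0,y)-H(x,0)\ge\kappa(|x|^2+|y|^2)$ near $(0,0)$, for some $\kappa>0$. Then for each $r$ there is $K$ such that*
$$\max_{r\mathbb B}|f_\varepsilon-V|\le K\varepsilon\log^2(1/\varepsilon)\quad\text{for }\varepsilon\le1/2.$$

*Proof.* By convexity, the growth condition holds on any bounded set, with a smaller $\kappa$. Also $C_0=D_0=\{0\}$ by Lemma 2.2(b), so $V=\tilde W$.

Let $|\xi|\le r$ and $\eta\in-\partial V(\xi)$. Let $x(\cdot)$ and $y(\cdot)$ be optimal for $V(\xi)$ and $W(\eta)$. These arcs remain in level sets of $V$ and $W$, hence in a ball depending only on $r$. Put
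$$E(t)=\int_t^\infty(L+M)\,ds.$$
Then $E(0)=-\xi\cdot\eta$, and (1.3) gives $E(t)\le-x(t)\cdot y(t)$. Consequently,
$$-\dot E\ge\kappa(|x|^2+|y|^2)\ge2\kappa E.$$
For $T=\kappa^{-1}\log(1/\varepsilon)$ we get $E(T)\le K\varepsilon^2$. So there is $\tau\in[T,T+1]$ with $|x(\tau)|\le K\varepsilon$. Integrating along $x(\cdot)$ and using Theorem 3.1(a),
$$f_\varepsilon(\xi)\le f_\varepsilon(x(\tau))+\int_0^\tau\big[L(x,\dot x)+H(x,-\nabla f_\varepsilon(x))\big]dt\le V(\xi)+K\varepsilon\log^2(1/\varepsilon).$$

Dually, $\tilde f_\varepsilon(\eta)\le\tilde f_\varepsilon(0)+W(\eta)+K\varepsilon\log^2(1/\varepsilon)$. Let $x_0$ minimize $f_\varepsilon$. By Theorem 3.1(a) and the growth condition, both $|x_0|^2$ and $|\nabla f_\varepsilon(0)|^2$ are at most $K\varepsilon\log(1/\varepsilon)$. Thus
$$\tilde f_\varepsilon(0)=-f_\varepsilon(x_0)\le|x_0|\,|\nabla f_\varepsilon(0)|\le K\varepsilon\log(1/\varepsilon).$$
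It follows that
$$f_\varepsilon(\xi)\ge-\xi\cdot\eta-\tilde f_\varepsilon(\eta)\ge V(\xi)-K\varepsilon\log^2(1/\varepsilon).\qquad\square$$

For vanishing viscosity in time-dependent problems with uniformly convex Hamiltonians, the rate has a single logarithm; see Cirant and Goffi [7]. Here the second logarithm cannot be removed, even for strongly concave, strongly convex $H$.

**Example 3.3** (sharpness). Let $n=1$, $a_k=2^{-4^k}$, and
$$g(x)=x^2+\sum_{k\ge1}a_k\max\{0,|x|-a_k^2\},\qquad h(y)=y^2.$$
For $H=-g+h$, we have $V'=\sqrt g$ on $(0,\infty)$. Take $k$ large, $a=a_k$, and $\varepsilon=a^3$. Then
$$\int e^{-g/\varepsilon}\le2a^2+2\varepsilon/a=4a^2,\qquad\int e^{-h/\varepsilon}\ge a^{3/2}.$$
On $[a,\sqrt a]$ the terms of index less than $k$ vanish. There $x^2\le g(x)\le3x^2$ and $g'(x)\le4x$.

Fix $x\in I=[a,\sqrt a/2]$. Integrating over $[x,x+\varepsilon/x]\subset[x,2x]$ gives
$$\mu_\varepsilon((x,\infty))\ge\frac{e^{-8}}{4a^2}\,\frac\varepsilon x\,e^{-g(x)/\varepsilon}.$$
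Let $q=\big(g(x)-\tfrac14\varepsilon\log(1/a)\big)^{1/2}$. For large $k$, $q\ge x/2$. The Gaussian tail bound gives
$$\nu_\varepsilon((q,\infty))\le a^{-3/2}\frac{\varepsilon}{2q}e^{-q^2/\varepsilon}\le a^{-7/4}\,\frac\varepsilon x\,e^{-g(x)/\varepsilon}<\mu_\varepsilon((x,\infty)).$$
Since $\nu_\varepsilon$ is symmetric, $f_\varepsilon'$ is the increasing map carrying $\mu_\varepsilon$ to $\nu_\varepsilon$. Hence $f_\varepsilon'(x)<q$, and
$$V'(x)-f_\varepsilon'(x)\ge\sqrt{g(x)}-q\ge\frac{\varepsilon\log(1/a)}{14x}.$$
Integration over $I$ shows that the oscillation of $V-f_\varepsilon$ on $[0,1]$ is at least a fixed positive multiple of $\varepsilon\log^2(1/\varepsilon)$, along $\varepsilon=a_k^3$.

## 4. Selection

We turn to equations with many solutions. Let $A$ be a matrix such that $\{e^{tA}\mid t\in\mathbb R\}$ is bounded. Define
$$C=\{\xi\mid L(e^{tA}\xi,Ae^{tA}\xi)=0\ \text{ for all }t\},$$
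$$D=\{\eta\mid M(e^{-tA^T}\eta,-A^Te^{-tA^T}\eta)=0\ \text{ for all }t\}.$$
These are compact convex subsets of $C_0$ and $D_0$, and they contain $0$. By the definitions of $L$ and $M$,
$$\begin{aligned}L(x,Ax)=0&\iff H(x,y)\ge y\cdot Ax\ \text{ for all }y,\\ M(y,-A^Ty)=0&\iff H(x,y)\le y\cdot Ax\ \text{ for all }x.\end{aligned} \tag{4.1}$$
For $A=0$, the product $C\times D$ is the saddle set of $H$. If $H(x,y)=y\cdot Ax$ near the origin, then $C$ and $D$ are neighborhoods of $0$. In that case (G3) shows that $V$ and $W$ are not conjugate. Passing to $\overline H$ replaces $A$ by $-A^T$ and exchanges $C$ with $D$.

**Theorem 4.1** (selection by optimal transport). *Suppose that $C$ and $D$ have nonempty interiors. Then (1.1) has exactly one convex solution $f$ such that $f(0)=0$ and $-\nabla f$ carries the uniform probability measure on $C$ to that on $D$. As $\varepsilon\to0$,*
$$f_\varepsilon\to f,\qquad\tilde f_\varepsilon\to\tilde f,\qquad e^{c_\varepsilon/\varepsilon}\to|D|/|C|.$$

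*Proof.* The closure $G$ of $\{e^{tA}\}$ is a compact group, and it leaves $C$ invariant. Its elements have determinant $1$, and $e^{t_iA}\to I$ for some sequence $t_i\to\infty$.

*Step 1: every convex solution $f$ is $G$-invariant on $C$, and $-\partial f(\operatorname{int}C)\subset D$.*

For $\xi\in C$, (G2) shows that $f(e^{tA}\xi)$ is nondecreasing in $t$. Since $e^{t_iA}\to I$, it is constant.

Let $x\in\operatorname{int}C$ and $y\in-\partial f(x)$. Invariance gives $y\cdot Ax=0$. So the concave function $z\mapsto H(z,y)-y\cdot Az$ vanishes at $x$. By (4.1) it is nonnegative near $x$, and therefore it is nonpositive everywhere. That is, $M(y,-A^Ty)=0$. Invariance also gives $e^{-tA^T}y\in-\partial f(e^{tA}x)$, and the same argument applies to these pairs. Hence $y\in D$.

*Step 2: every cluster point has the transport property.*

Put $\lambda_\varepsilon=e^{c_\varepsilon/\varepsilon}$. Consider a sequence $\varepsilon\to0$ along which $f_\varepsilon\to f$ and $\lambda_\varepsilon\to\lambda\in[0,\infty]$. By (1.4) and (4.1),
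$$\log\det\nabla^2f_\varepsilon(x)\ge\log\lambda_\varepsilon-\varepsilon^{-1}\nabla f_\varepsilon(x)\cdot Ax\quad\text{for }x\in C.$$
We remove the last term by averaging. Let $F_\varepsilon(x)=\int_Gf_\varepsilon(Sx)\,dS$, where $dS$ is the Haar probability measure. Then
$$\int_G\nabla f_\varepsilon(Sx)\cdot ASx\,dS=\frac d{dt}\Big|_{t=0}\int_Gf_\varepsilon(e^{tA}Sx)\,dS=0.$$
Concavity of $\log\det$ now gives $\det\nabla^2F_\varepsilon\ge\lambda_\varepsilon$ on $C$.

By Step 1, $F_\varepsilon\to f$ on $C$. By (T3),
$$|\partial f(E)|\ge\lambda|E| \tag{4.2}$$
for compact sets $E\subset\operatorname{int}C$ of positive measure, and hence for all such Borel sets. Step 1 then gives $\lambda|C|\le|D|$. The dual argument, in which $\lambda$ is replaced by $1/\lambda$, gives $|D|/\lambda\le|C|$. Thus $\lambda=|D|/|C|$.

For a Borel set $B\subset D$, apply (4.2) to the set $E$ of points of $\operatorname{int}C$ at which $-\nabla f$ exists and lies in $B$. This gives $|E|/|C|\le|B|/|D|$. So the image of the uniform measure on $C$ is a probability measure on $D$ dominated by the uniform one. The two measures must coincide.

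*Step 3: uniqueness.*

By (T1), the transport property and $f(0)=0$ determine $f$ on $C$. In view of Lemma 2.2(c), it remains to show that each arc $x(\cdot)$ of finite cost has a cluster point in $C$.

For $\eta\in D$, apply (1.3) with $y(t)=e^{-tA^T}\eta$. It shows that
$$\eta\cdot e^{-tA}x(t)-\int_0^tL\,ds$$
is nonincreasing. This quantity is bounded by Lemma 2.2(b), so it converges. Since $D$ spans $\mathbb R^n$, $e^{-tA}x(t)$ converges to some $\xi$. Thus $x(t_i+s)\to e^{sA}\xi$, locally uniformly in $s$.

For any $y$ and $s_1<s_2$,
$$y\cdot\big(x(t_i+s_2)-x(t_i+s_1)\big)-\int_{s_1}^{s_2}H(x(t_i+s),y)\,ds\le\int_{t_i+s_1}^\infty L\,dt\to0.$$
Passing to the limit and shrinking $[s_1,s_2]$ to a point gives $y\cdot Ae^{sA}\xi\le H(e^{sA}\xi,y)$ for all $s$ and $y$. By (4.1), $\xi\in C$, and $x(t_i)\to\xi$.

All cluster points of $f_\varepsilon$ therefore coincide, and Theorem 3.1(b) completes the proof. $\square$

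The selected solution does not depend on which saddle point is taken as the origin, and it need not be normalized. For example, let $g=h=\operatorname{dist}(\cdot,[0,1])$ on $\mathbb R$. Then $f_\varepsilon(x)=x^2/2-x$ for every $\varepsilon$. The function $V$, which vanishes on $[0,1]$, is the only normalized solution by (G3) and [14, Theorem 2.1], yet it is not the limit.

When $C$ or $D$ has empty interior, the behavior of $H$ transverse to these sets enters the answer. For separable Hamiltonians it enters through the zero-temperature limits of the measures (1.5). Such limits were studied by Hwang [15].

**Theorem 4.2** (separable Hamiltonians). *Let $H=-g+h$ be separable, with $C=\{g=0\}$ and $D=\{h=0\}$.*

(a) *Suppose that $\mu_\varepsilon\to\mu$ and $\nu_\varepsilon\to\nu$ weakly along a sequence $\varepsilon\to0$. Then $f_\varepsilon\to f$ along that sequence. Here $f$ is the only convex solution with $f(0)=0$ for which some coupling of $\mu$ and $\nu$ is concentrated on the graph of $-\partial f$.*

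(b) *If $g$ and $h$ are semialgebraic, then $f_\varepsilon$ converges as $\varepsilon\to0$.*

*Proof.* Since $g(2x)\ge2g(x)$, we have $\int e^{-g/(2\varepsilon)}\le2^n\int e^{-g/\varepsilon}$. Therefore
$$\mu_\varepsilon(\{g>s\})\le2^ne^{-s/(2\varepsilon)}.$$
So the family $\mu_\varepsilon$, $\varepsilon\le1$, is tight, and $\mu(C)=1$.

For $\xi\in C$ and $\delta\in(0,1)$, convexity gives $g((1-\delta)\xi+\delta x)\le g(x)$. Hence
$$\mu_\varepsilon((1-\delta)\xi+\delta B)\ge\delta^n\mu_\varepsilon(B).$$
Taking for $B$ a large closed ball shows that the support of $\mu$ is all of $C$. As a weak limit of log-concave measures, $\mu$ is log-concave. By Borell's theorem [2], it has a log-concave density on the affine hull of $C$. In particular, it is equivalent to Lebesgue measure on $C$ in that dimension. The same applies to $\nu$ and $D$.

For a convex solution $f$, put
$$\Delta_f(x,y)=f(x)+\tilde f(y)+x\cdot y\ge0.$$
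This function vanishes exactly on the graph of $-\partial f$. Let $f$ be a cluster point of $f_\varepsilon$ along the given sequence. The couplings $(\mathrm{id},-\nabla f_\varepsilon)_\#\mu_\varepsilon$ are tight and are concentrated on $\{\Delta_{f_\varepsilon}=0\}$. Any weak limit of them, along the corresponding subsequence, is a coupling of $\mu$ and $\nu$ concentrated on $\{\Delta_f=0\}$.

Suppose that $f_1,f_2$ both have the stated property, with couplings $\pi_1,\pi_2$. Since the marginals agree,
$$\int\Delta_{f_2}d\pi_1+\int\Delta_{f_1}d\pi_2=\int\Delta_{f_1}d\pi_1+\int\Delta_{f_2}d\pi_2=0.$$
Thus $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$ for $\mu$-a.e. $x$. The restrictions of $f_1$ and $f_2$ to $C$ then have the same gradient almost everywhere, so they agree. Since $C_0\subset C$, Lemma 2.2 gives $f_1=f_2$. This proves (a).

For (b), we use a theorem of Comte, Lion, and Rolin [9]. The volume of the members of a semialgebraic family of bounded sets is a polynomial in globally subanalytic functions of the parameter and their logarithms. For a box $Q$, the bounded function
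$$s\mapsto\frac{|Q\cap\{g\le s\}|}{|\{g\le s\}|}$$
is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, and so it has a limit as $s\searrow0$.

The number $\mu_\varepsilon(Q)$ is the average of this function with respect to the weight $e^{-s/\varepsilon}|\{g\le s\}|\,ds$, which concentrates at $s=0$. So $\mu_\varepsilon(Q)$ converges for every box. By tightness, $\mu_\varepsilon$ converges weakly. The same holds for $\nu_\varepsilon$, and (a) applies. $\square$

Some restriction on $g$ and $h$ is needed in (b).

**Example 4.3** (no limit). Let $n=2$ and $h(y)=\max\{0,|y_1|-1\}+|y_2|$. Then $\nu_\varepsilon$ converges to the uniform measure on $[-1,1]\times\{0\}$.

Put $\omega_k(s)=1$ for even $k$ and $\omega_k(s)=1-|s|/2$ for odd $k$. The convex sets
$$P_k=\{x\mid|x_1|\le1,\ |x_2|\le4^{-k}\omega_k(x_1)\}$$
decrease to the same segment. Set $a_1=1$. Given $a_k$, choose $\varepsilon_k<1/k$ so that
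$$\int_{\mathbb R^2\setminus P_k}e^{-a_k\operatorname{dist}(x,P_k)/\varepsilon_k}dx\le|P_k|/k,$$
and then set $a_{k+1}=\min\{a_k/2,\varepsilon_k/k\}$. Define
$$g=\sum_ka_k\operatorname{dist}(\cdot,P_k).$$

On $P_k$ we have $g\le2a_{k+1}\le2\varepsilon_k/k$. Hence the total variation distance between $\mu_{\varepsilon_k}$ and the uniform measure on $P_k$ tends to $0$. The limits of $\mu_{\varepsilon_k}$ along even and odd $k$ have the densities $\frac12$ and $\frac23(1-|x_1|/2)$ on the segment.

By Theorem 4.2(a), the corresponding limits of $f_{\varepsilon_k}(\cdot,0)$ have the derivatives $s$ and $\frac43s-\frac13s^2$ on $[0,1]$. So $f_{\varepsilon_k}(1,0)$ tends to $1/2$ along even $k$ and to $5/9$ along odd $k$.

## 5. Applications

### 5.1. Linear systems with convex costs

Consider the system $\dot x=Ax+u$ with the cost $\frac12x\cdot Qx+\frac12u\cdot Ru$, where $Q$ and $R$ are positive definite. The Hamiltonian is
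$$H(x,y)=y\cdot Ax-\tfrac12x\cdot Qx+\tfrac12y\cdot R^{-1}y.$$
Let $P$ be the positive definite solution of $A^TP+PA+Q-PR^{-1}P=0$. Then $\frac12x\cdot Px$ solves (1.4), with $c=\varepsilon\log\det P$. By Theorem 2.1 it is the only solution, so the regularization returns the value function exactly, for every $\varepsilon$.

Now let $n=2$, and let $J$ be the rotation by $\pi/2$. Let $X,Y$ be compact convex neighborhoods of $0$, and let $\sigma_Y$ be the support function of $Y$. Consider the oscillator $\dot x=Jx+u$ with the cost
$$\tfrac12\operatorname{dist}(x,X)^2+\sigma_Y(u)+\tfrac12|u|^2.$$
Its Hamiltonian is
$$H(x,y)=y\cdot Jx-\tfrac12\operatorname{dist}(x,X)^2+\tfrac12\operatorname{dist}(y,Y)^2.$$
It is not separable, and the origin is its only saddle point.

For $A=J$, the sets $C$ and $D$ are the largest discs about the origin contained in $X$ and $Y$. Call their radii $\rho$ and $\rho'$. The value functions vanish on these discs, so they are not conjugate. Theorem 4.1 shows that $f_\varepsilon$ converges to the only convex solution that equals $\rho'|x|^2/(2\rho)$ on $C$. Its conjugate is the solution selected for the dual problem.

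### 5.2. Marginals of saddle functions

After a translation, Theorem 2.1 applies to any finite concave-convex function that is coercive in each variable. Its constant behaves well with respect to parameters.

**Corollary 5.1.** *Let $\mathcal H(s,x,t,y)$ be finite, concave in $(s,x)$, and convex in $(t,y)$. Suppose that for each $(s,t)$ it satisfies the coercivity conditions of Assumption 1.1 in $x$ and $y$. Let $c(s,t)$ be the constant in (1.4) for $\mathcal H(s,\cdot,t,\cdot)$, with $\varepsilon=1$. Then $c$ is convex in $s$ and concave in $t$.*

*Proof.* Fix $s$. Let $f_0,f_1$ be the solutions for $t_0,t_1$, and put $u=(1-\theta)f_0+\theta f_1$ and $t=(1-\theta)t_0+\theta t_1$. Concavity of $\log\det$ and convexity of $\mathcal H$ in $(t,y)$ give
$$\log\det\nabla^2u\ge\mathcal H(s,x,t,-\nabla u)+(1-\theta)c(s,t_0)+\theta c(s,t_1).$$
By Theorem 2.1(b), $c$ is concave in $t$. By Theorem 2.1(c), the same argument applied to the dual Hamiltonian shows that $-c$ is concave in $s$. $\square$

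For $\mathcal H=-g(s,x)+h(t,y)$, formula (1.5) gives
$$c(s,t)=\log\int e^{-h(t,y)}dy-\log\int e^{-g(s,x)}dx.$$
The corollary then reduces to Prékopa's theorem [18] on marginals of log-concave functions, for everywhere positive integrands.
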